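# Counting the Degrees of Freedom of Arbitrarily Rough Data Sets: an Exact Law for Recentered Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data set with $k$ degrees of freedom need not be a differentiable manifold. If distances between data points scale like the $\alpha$-th power of distances between their parameters, volume growth returns $k/\alpha$. For small $\alpha$, a local SVD centered at a data point may have no gap at $k$. We show that moving the center by mean shift repairs this for every $\alpha\in(0,1)$. In the small scale limit, exactly $k$ normalized singular values equal $1$, and the squares of all the others are at most $1-e^{-C/\alpha}$, whatever $k$ and the anisotropy of the data may be. The exponential order of this gap is optimal. The number of recentering steps is polylogarithmic in $k$, and the value $1$ is not affected by Gaussian noise.

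## 1. Introduction

Estimates of intrinsic dimension are used to count the parameters that generate a data set. Most estimators measure how the mass of a ball grows with its radius, or an equivalent quantity (Levina and Bickel 2005), (Block et al. 2022). Multiscale SVD (Little, Jung, and Maggioni 2009) counts instead the large eigenvalues of local covariance matrices. It needs only about $k\log k$ points in each neighborhood (Little, Maggioni, and Rosasco 2017).

The guarantees for this method, and refinements such as (Gilbert and O'Neill 2023), rest on a tangent plane that carries almost all of the local variance. The 2009 paper leaves non-smooth data for future work. One of its own examples, Y. Meyer's staircase, has no tangent plane at any scale, and neither do families of images with moving edges (Donoho and Grimes 2005), (Wakin et al. 2005). These sets have Hölder exponent $1/2$. Moving textures can have any exponent $\alpha\in(0,1)$. Their volume dimension is $k/\alpha$, and their local covariances have infinite rank. One can still find $k$ from the topology of a net in a neighborhood, but such a net has exponentially many points.

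We prove that a single local covariance matrix determines $k$, for every exponent, provided it is taken around the right center. That center lies off the data set, and mean shift (Fukunaga and Hostetler 1975) finds it. For smooth manifolds, the same matrix appears in ridge estimation (Ozertem and Erdogmus 2011) and in estimators based on diffusion models (Stanczuk et al. 2024).

The difficulty is to obtain a gap independent of $k$. For $\alpha<1/2$ the local distributions are not log-concave and satisfy no Poincaré inequality. We borrow the following tools:

- the representation of Gibbs measures as Gaussian mixtures (Biskup and Kotecký 2007), with the FKG property of the mixing law (see Sellke 2024);
- the separation of odd and even functions (Barthe and Klartag 2019);
- the positive correlation of cosines (Ginibre 1970);
- a rearrangement inequality (Brascamp, Lieb, and Luttinger 1974);
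- a self-improving bound in the spirit of the Lewis weight iteration (Cohen and Peng 2015).

For $k=1$, the mere existence of a gap is a nondegeneracy statement for a nonlocal equation, of the kind studied in (Frank and Lenzmann 2013) and (Ahrend and Lenzmann 2022). We claim no novelty for that case.

## 2. Recentered Multiscale Singular Values

Let $U\subset\mathbb R^k$ be an open neighborhood of $0$, and let $f$ be a continuous map from $U$ into a separable Hilbert space. The data are the points $f(x)$, where $x$ has a bounded probability density that is continuous and positive at $0$.

**Definition.** Let $0<\alpha<1$. The point $z_0=f(0)$ is *$\alpha$-regular* if $|f(x)-z_0|\ge c_0|x|^\alpha$ on $U$ for some $c_0>0$, and there is a continuous $W$ with
$$\lim_{\delta\to0}\frac{|f(\delta x)-f(\delta x')|^2}{2\delta^{2\alpha}}=W(x-x')\qquad(x,x'\in\mathbb R^k).\tag{1}$$

Then $W$ is negative definite and homogeneous of degree $2\alpha$, so $e^{-W}$ is the characteristic function of a symmetric stable law. Hence (Samorodnitsky and Taqqu 1994) there is a finite measure $m$ on the unit sphere with
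$$W(x)=\int|\langle v,x\rangle|^{2\alpha}\,m(dv).\tag{2}$$
The ball of radius $r$ around $z_0$ has mass of order $r^d$, where $d:=k/\alpha$.

Examples include:

- translates of an image whose power spectrum is asymptotic to $|\xi|^{-k-2\alpha}$;
- a smooth manifold in the feature space of the kernel $e^{-|u-u'|^{2\alpha}}$;
- with $\alpha=1/2$, almost every point of any family of binary images that is bi-Lipschitz for the $L^1$ distance (Kirchheim 1994).

The form of the limit in (1) is the generic one. Unique blow-ups of a random field are, almost everywhere, self-similar with stationary increments (Falconer 2002).

The *window* with center $y$ and width $r$ is the data distribution reweighted by $\exp(-|z-y|^2/2r^2)$. Let $M(y,r)$ be its mean, and let $T(y,r)$ be its covariance divided by $r^2$. Mean shift is the iteration
$$y_0=z_0,\qquad y_{j+1}=M(y_j,r).$$
Let $\lambda_1(r,j)\ge\lambda_2(r,j)\ge\cdots$ be the eigenvalues of $T(y_j,r)$. None of these objects involves $k$, $\alpha$ or the parametrization. Below, $C$ and $c$ denote absolute positive constants.

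**Theorem 2.1.** *Let $z_0$ be $\alpha$-regular. The limits $\lambda_i=\lim_{j\to\infty}\lim_{r\to0}\lambda_i(r,j)$ exist, and:*

*(a) $\lambda_1=\cdots=\lambda_k=1$ and $\sum_i\lambda_i=k/\alpha$.*

*(b) $\lambda_{k+1}\le1-\gamma$, where $\gamma=e^{-C/\alpha}\le1/2$.*

*(c) For $0<\epsilon\le1/2$ and $j\ge C\alpha^{-1}\log^2(d/\epsilon)$, we have $\sum_i|\lim_{r\to0}\lambda_i(r,j)-\lambda_i|\le\epsilon$.*

*(d) For every $\alpha$ there are $k$ and $f$ with $\lambda_{k+1}\ge1-Ce^{-1/(10\alpha)}$.*

One matrix thus carries both dimensions. Its trace is the volume dimension, and the multiplicity of its top eigenvalue is the number of parameters.

The value $1$ has a simple origin. The operator $T-I$ is $r^2$ times the Hessian of the logarithm of the smoothed data density. In the limit (1), critical points of that density can be translated in $k$ directions. The work lies in showing that no other eigenvalue comes close to $1$ or exceeds it.

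### 2.1 Example: why the center must move

Take $W(x)=|x|^{2\alpha}$, let $k\to\infty$, and keep the center at the data point. The rescaled parameter $X$ has density proportional to $e^{-W}$, so $W(X)$ has the Gamma$(d/2)$ law. The eigenvalues are those of the kernel $-W(X-X')$ on functions of mean zero. Primes on random variables denote independent copies.

Put $R^{2\alpha}=d/2$, $|X|^2=R^2(1+a)$ and $b=\langle X,X'\rangle/R^2$. Then $a$ and $b$ are $O(k^{-1/2})$ in every $L^p$, and $\operatorname{Var}a\sim2/(\alpha k)$. Expand $W(X-X')=\frac d2(2+a+a'-2b)^\alpha$ to second order. Terms depending on a single variable drop out. The terms $kab$, $ka'b$, $kb^2$ and the remainder have operator norm $O(k^{-1/2})$. We are left with the kernel
$$2^{\alpha-1}kb+2^{\alpha-3}(1-\alpha)k\,aa'.$$
So $k$ eigenvalues tend to $2^{\alpha-1}$, one tends to $2^{\alpha-2}(1-\alpha)/\alpha$, and the others tend to $0$. For $\alpha<1/3$ the extra eigenvalue is the largest, $\lambda_k/\lambda_{k+1}\to1$, and the spectrum is cut off at $k+1$. Orthogonal products of this example produce any number of extra eigenvalues.

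For comparison, consider Meyer's staircase, $W(x)=|x|$, after recentering. The limiting window is $\frac14\operatorname{sech}^2(x/2)$, and the eigenfunctions are Legendre polynomials in $\tanh(x/2)$. The eigenvalues are $2/(i(i+1))=1,\frac13,\frac16,\dots$

## 3. Analysis

We first treat an exactly self-similar model, and then pass to general data by continuity. The proofs are collected in the Appendix. To accommodate noise later, we fix $\theta\in[1/2,1]$ and study the damped iteration
$$y_{j+1}=(1-\theta)y_j+\theta M(y_j).\tag{3}$$
Here we have rescaled so that $r=1$ and $z_0=0$.

**Lemma 3.1.** *Suppose that the data measure $\mu$ satisfies*
$$\int e^{-|z|^2/8}d\mu\le2\cdot8^{d/2}\int e^{-|z|^2}d\mu<\infty.\tag{4}$$
*Then every window with $|y|\le2\sqrt d$ has $\mathbb Ee^{|z|^2/8}\le e^{8d}$. On that ball $M$ is $Cd$-Lipschitz, and $T$ is $Cd^{3/2}$-Lipschitz in trace norm.*

### 3.1 Case A: Self-similar, with finitely many directions

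Let $W(x)=\sum_{i=1}^Nm_i|\langle v_i,x\rangle|^{2\alpha}$, where $m_i>0$ and the nonzero vectors $v_i$ span $\mathbb R^k$. Let $x$ be distributed according to Lebesgue measure. Recall that
$$|t|^{2\alpha}=\int_0^\infty(1-\cos\omega t)\,n(\omega)\,d\omega,\qquad n(\omega)=c_\alpha\omega^{-1-2\alpha},\quad c_\alpha\le2.$$
Let $\nu$ be the measure $m_in(\omega)d\omega$ on pairs $(i,\omega)$. The map
$$f(x)=\big(\cos\omega\langle v_i,x\rangle-1,\ \sin\omega\langle v_i,x\rangle\big)\in L^2(\nu)\oplus L^2(\nu)$$
satisfies $|f(x)-f(x')|^2=2W(x-x')$. By homogeneity, (4) holds even without the factor $2$.

We write $G$ for a standard normal variable and $G_l$ for a standard Gaussian vector in $\mathbb R^l$. A center $y=(q-1,0)$ is *admissible* if $q_i(\omega)=\mathbb Ee^{-\omega^2\varsigma_i^2/2}$ for some random $\varsigma_i\ge0$ with $\mathbb E\varsigma_i^{2\alpha}<\infty$. The starting center, $q\equiv1$, is admissible. In the window of an admissible center, the parameter $X$ has density proportional to $e^{-V}$, where
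$$V(x)=\sum_im_iV_i(\langle v_i,x\rangle),\qquad V_i(t)=\int_0^\infty q_i(\omega)(1-\cos\omega t)\,n(\omega)\,d\omega.$$
Put $Y_i=\langle v_i,X\rangle$ and $h_i(t)=V_i'(t)/t$.

**Lemma 3.2.** *Let the center be admissible.*

*(i) There are positive measures $\Pi_i$ with $V_i(t)=\int(1-e^{-ut^2/2})\Pi_i(du)$, and*
$$h_i(t)=\int ue^{-ut^2/2}\,\Pi_i(du)=2\alpha\,\mathbb E|te_1+\varsigma_iG_3|^{2\alpha-2}.\tag{5}$$

*(ii) There is a random $\tau\in(0,\infty)^N$ such that, given $\tau$, $X$ is centered Gaussian with inverse covariance $A=\sum_i\tau_iv_iv_i^T$. Moreover $\mathbb E[\tau_i|X]=m_ih_i(Y_i)$.*

*(iii) Put $s_i^2=v_i^TA^{-1}v_i$. Increasing functions of $s_i$ and of $s_j$ have nonnegative covariance. So do $\cos\omega Y_i$ and $\cos\omega'Y_j$, both given $\tau$ and unconditionally.*

*(iv) $\mathbb E[X\cdot\nabla V]=k$, and $\operatorname{Cov}(g(X),X\cdot\nabla V)=\mathbb E[X\cdot\nabla g]$ for smooth Lipschitz $g$.*

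The mean of the window is therefore the admissible center given by $q_i^+(\omega)=\mathbb Ee^{-\omega^2s_i^2/2}$.

**Proposition 3.3.** *The iteration (3) stays in the ball $|y|\le\sqrt d$ and converges to an admissible $y_*$ with $M(y_*)=y_*$ and $\operatorname{tr}T(y_*)=d$. For $0<\epsilon\le1/2$ and $j\ge C\alpha^{-1}\log^2(d/\epsilon)$, we have $|y_j-y_*|\le\epsilon$.*

For the rest of Case A the center is $y_*$, so that $s_i$ and $\varsigma_i$ have the same law. Since $X$ is symmetric, $T(y_*)$ is the direct sum of a sine block and a cosine block.

Let $p_i$ be the density of $Y_i$. Then $S_i:=s_i|G_3|$ has density $-2tp_i'(t)$ on $(0,\infty)$. For an odd $\varphi$ with $\mathbb E\varphi(X)^2<\infty$, put $b_i(t)=-\mathbb E[\varphi|Y_i=t]\,p_i(t)/p_i'(t)$. Equivalently,
$$\mathbb E[\varphi(X)\Phi(Y_i)]=\mathbb E[b_i(S_i)\Phi(S_i)/S_i]\quad\text{for odd }\Phi.\tag{6}$$
The next inequality reduces the sine block to one-dimensional problems, without any convexity.

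**Lemma 3.4.** $\sum_im_i\,\mathbb E[b_i(S_i)^2h_i(S_i)]\le\mathbb E\varphi^2$.

It implies that the random scales $s_i$ are controlled uniformly in $k$.

**Lemma 3.5.** *The Hessian $\nabla^2V(0)$ is finite. Make a linear change of variable so that it equals $I$, and absorb $|v_i|$ into $m_i$ so that $|v_i|=1$. With $K=6^{1/\alpha-1}$, we then have*
$$\mathbb Es_i^{-2}\le1,\qquad\mathbb Es_i^2\le K,\qquad\mathbb E[1/h_i(S_i)]\le K/(2\alpha),$$
$$\tfrac{2\alpha}{3K}(1+t^2)^{\alpha-1}\le h_i(t)\le6\alpha(1+t^2)^{\alpha-1}.\tag{7}$$

This normalization does not affect the spectrum, and we use it for the next two results.

**Proposition 3.6.** *The first $k$ eigenvalues of the sine block equal $1$. The others are at most $1-1/(9K)$.*

**Proposition 3.7.** *The cosine block has norm at most $1-e^{-C/\alpha}$.*

### 3.2 Case B: General data, with noise

Every $W$ of the form (2) that is positive away from $0$ defines a self-similar model, exactly as in Case A.

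**Lemma 3.8.** *Let $f_\ell$ be maps with $f_\ell(0)=0$ and $|f_\ell(x)|\ge c_0|x|^\alpha$, such that $\frac12|f_\ell(x)-f_\ell(x')|^2\to W(x-x')$ pointwise. Let the parameter densities be uniformly bounded and tend to $1$ pointwise. Then, for each fixed $j$, the eigenvalue sequences of $T(y_j)$ converge in $\ell^1$ to that of the model $W$.*

Suppose next that the data lie in $\mathbb R^D$ and are corrupted by $\sigma G_D$. Let $\tilde M$ and $\tilde T$ refer to the noisy data.

**Lemma 3.9.** *With $\bar r^2=r^2+\sigma^2$ and $\theta=r^2/\bar r^2$,*
$$\tilde M(y,r)=(1-\theta)y+\theta M(y,\bar r),\qquad\tilde T(y,r)=(1-\theta)I+\theta T(y,\bar r).$$

Noise therefore damps the iteration and multiplies the gap by $\theta$. It leaves the eigenvalue $1$ in place, so $\sigma$ does not have to be estimated.

### 3.3 Case C: The worst case

A single linear constraint among many rough parameters makes the gap exponentially small.

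**Proposition 3.10.** *Let $W(x)=\sum_{i=1}^N|x_i|^{2\alpha}$ on the hyperplane $\sum_ix_i=0$, so that $k=N-1$. For infinitely many $N$, we have $\lambda_{k+1}\ge1-Ce^{-1/(10\alpha)}$.*

## 4. The algorithm

Start from $y=z_0$ and fix a width $r$.

(1) **Recenter.** Repeat $J$ times: draw $n_1$ points from the window at $y$, and replace $y$ by their mean.

(2) **Compute** the empirical covariance of $n_2$ points from the last window.

(3) **Count** its eigenvalues above $(1-\gamma/4)r^2$.

### 4.1 Sample size

**Theorem 4.1.** *Let $z_0$ be $\alpha$-regular, and fix the ratio $\sigma/r\in[0,1]$. We observe the first $D$ coordinates of the data, in a fixed orthonormal basis, plus $\sigma G_D$. Put $d_*=d+D\sigma^2/r^2$ and take*
$$J=\lceil C\alpha^{-1}\log^2(d/\gamma)\rceil,\qquad n_1\ge(Cd)^{2J+3}\gamma^{-2}d_*,\qquad n_2\ge C\gamma^{-3}d_*\log(2d_*).$$
*For all sufficiently small $r$, and then all sufficiently large $D$, the algorithm returns $k$ with probability at least $0.9$.*

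A lower bound for $\alpha$ and an upper bound for $k$ suffice to set the parameters. For fixed $\alpha$ and $\sigma\sqrt D=O(r\sqrt k)$, the SVD uses $O(k\log k)$ points and the recentering uses $\exp(O(\log^3k))$ points. Neither number depends on $D$.

The theorem has three limitations. The starting point is noiseless. How small $r$ must be depends on the speed of convergence in (1). Finally, as in the analysis of multiscale SVD, we count points inside windows, and filling a narrow window may take a global sample that is exponential in $d$.

## 5. Conclusion and future directions

At a stationary center of mean shift, the number of parameters is the multiplicity of the top singular value, at every roughness. The worst gap, over all dimensions and all tangent geometries, is $\exp(-\Theta(1/\alpha))$ as $\alpha\to0$.

We have not shown that the recentering can be done with a nearly linear number of samples. Our bound on $n_1$ lets errors grow by a factor $Cd$ at every step, which is probably wasteful. Orthogonal products of data sets with different exponents are covered, because their spectra are unions. General mixtures of exponents, and sets without a limit (1), remain open.

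## 6. Appendix

We use the Schur test in the following form: if a kernel $P$ is symmetric and nonnegative, then $\iint P(a,a')g(a)g(a')\le\int g(a)^2\int P(a,a')$.

*Proof of Lemma 3.1.* We have
$$\tfrac14|z|^2-\tfrac12|y|^2\le\tfrac12|z-y|^2\le|z|^2+|y|^2.$$
With (4), this gives $\mathbb Ee^{|z|^2/8}\le2\cdot8^{d/2}e^{6d}\le e^{8d}$. Hence $\mathbb E|z|^3\le Cd^{3/2}$. The derivatives of $M$ and $T$ in $y$ are the second and third central moments of the window. □

*Proof of Lemma 3.2.* (i) We have $V_i(t)=\mathbb E|t+\varsigma_iG|^{2\alpha}-\mathbb E|\varsigma_iG|^{2\alpha}$. Write $|t|^{2\alpha}=\int(1-e^{-ut^2/2})\Pi_0(du)$, where $\Pi_0$ is a multiple of $u^{-1-\alpha}du$. Apply
$$\mathbb Ee^{-u|te_1+sG_l|^2/2}=(1+us^2)^{-l/2}\exp\Big(-\frac{ut^2}{2(1+us^2)}\Big)\tag{8}$$
with $l=1$. This gives the form of $V_i$. To obtain (5), differentiate in $t$, and use (8) with $l=3$ together with $\int ue^{-ut^2/2}\Pi_0(du)=2\alpha|t|^{2\alpha-2}$.

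(ii) By (i), $e^{-m_iV_i(t)}=\int e^{-\tau_it^2/2}\mu_i(d\tau_i)$, where $\mu_i$ is the infinitely divisible law with Lévy measure $m_i\Pi_i$ and no drift. It has no atom at $0$, since $V_i$ is unbounded. Give $(X,\tau)$ the law proportional to $e^{-x^TAx/2}dx\prod_i\mu_i(d\tau_i)$. Both claims follow, the second by differentiating the Laplace transform.

(iii) The density of $\tau$ with respect to $\prod_i\mu_i$ is proportional to $(\det A)^{-1/2}$. The mixed second derivatives of its logarithm are $\frac12(v_i^TA^{-1}v_j)^2\ge0$. By the FKG inequality (Preston 1974), decreasing functions of $\tau$ are nonnegatively correlated. Each $s_i$ is such a function.

For centered jointly Gaussian $Z,Z'$,
$$\operatorname{Cov}(\cos Z,\cos Z')=e^{-(\mathbb EZ^2+\mathbb EZ'^2)/2}\big(\cosh\mathbb E[ZZ']-1\big)\ge0.\tag{9}$$
The conditional means $e^{-\omega^2s_i^2/2}$ are also nonnegatively correlated, so the law of total covariance completes the argument.

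(iv) Differentiate $\int g(sx)e^{-V(sx)}dx=s^{-k}\int ge^{-V}dx$ at $s=1$. This is justified by $0\le tV_i'\le2V_i$. □

*Proof of Proposition 3.3.* Admissible centers form a convex set. Along the segment from $\tilde q$ to $q$, the derivative of $\mathbb E\cos\omega Y_i$ is
$$\int\operatorname{Cov}(\cos\omega Y_i,\cos\omega'Y_j)\,(q-\tilde q)\,d\nu(j,\omega').$$
By Lemma 3.2(iii), the map $q\mapsto q^+$ preserves pointwise order. The iteration starts at $q^{(0)}\equiv1$. By induction, $(q^{(j)})^+\le q^{(j+1)}\le q^{(j)}$ for all $j$.

Put $\mathcal D=-\omega\partial_\omega$ and $\Delta(q)=d-\int(1-q^2)d\nu$. Lemma 3.2(iv) gives
$$k=\tfrac{d}{ds}\mathbb EV(sX)\big|_{s=1}=\int q\,\mathcal Dq^+\,d\nu.$$
Integration by parts gives $\int q^+\mathcal Dq^+d\nu=\alpha\int(1-(q^+)^2)d\nu$. Subtracting,
$$\alpha\Delta(q^+)=\int(q-q^+)\,\mathcal Dq^+\,d\nu.\tag{10}$$
Along the iteration, therefore, $0\le\Delta(q^+)\le\Delta(q)\le d$.

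By concavity of $-z\log z$,
$$\mathcal Dq_i^+=\mathbb E\big[\omega^2s_i^2e^{-\omega^2s_i^2/2}\big]\le2q_i^+\log(1/q_i^+).$$
Fix $\ell\ge1$. Where $q^+\ge e^{-\ell}$, the integrand in (10) is at most $\ell(q^2-(q^+)^2)$. Elsewhere it is at most $2\ell e^{-\ell}$, and that set has measure at most $d/(1-e^{-2})$. Thus
$$\alpha\Delta(q^+)\le\ell\big(\Delta(q)-\Delta(q^+)\big)+3\ell e^{-\ell}d.$$
Put $\Delta_j=\Delta(q^{(j)})$ and $\eta=\theta\alpha/(\alpha+\ell)$. Since $\Delta$ is convex,
$$\Delta_{j+1}\le(1-\eta)\Delta_j+3\eta\ell e^{-\ell}d/\alpha,\qquad\text{so}\qquad\Delta_j\le de^{-\eta j}+3\ell e^{-\ell}d/\alpha.$$
Take $\ell=C\log(d/\epsilon)$ and recall that $1/\alpha\le d$. Then $\Delta_j\le\epsilon^2$ for the stated range of $j$.

For $j'>j$, we have $|y_j-y_{j'}|^2=\int(q^{(j)}-q^{(j')})^2d\nu\le\Delta_j-\Delta_{j'}\le\Delta_j$. This proves convergence, the rate, and $|y_j|^2\le d$.

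The limit satisfies $\int(1-q^2)d\nu=d$, which forces $q_i(0+)=1$. The continuity theorem for Laplace transforms shows that it is admissible. It is a fixed point by Lemma 3.1. Finally, $\operatorname{tr}T(y_*)=\int(1-q^2)d\nu=d$. □

*Proof of Lemma 3.4.* Let $\Phi_i$ be odd and smooth, with compact support in $\mathbb R\setminus\{0\}$. Then $w_i=\Phi_i/V_i'$ is even. For small $\epsilon$, the map $t\mapsto t+\epsilon w_i(t)$ is an increasing diffeomorphism that sends each $[-t,t]$ to an interval of the same length.

Define $V_i^\epsilon(t+\epsilon w_i(t))=V_i(t)$. Then $e^{-m_iV_i}$ is the symmetric decreasing rearrangement of $e^{-m_iV_i^\epsilon}$. Moreover, uniformly in $t$,
$$V_i^\epsilon=V_i-\epsilon\Phi_i+\tfrac12\epsilon^2(\Phi_i^2/V_i')'+O(\epsilon^3).$$

The Brascamp–Lieb–Luttinger inequality states that $\int\prod_ig_i(\langle v_i,x\rangle)dx$ does not decrease when each $g_i\ge0$ is replaced by its symmetric decreasing rearrangement. Apply it to $g_i=e^{-m_iV_i^\epsilon}$, and put $F=\sum_im_i\Phi_i(Y_i)$. Since $\mathbb EF=0$, the terms of order $\epsilon^2$ give
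$$\mathbb EF^2\le\sum_im_i\mathbb E\,(\Phi_i^2/V_i')'(Y_i)=\sum_im_i\,\mathbb E\frac{\Phi_i(S_i)^2}{S_i^2h_i(S_i)}.$$
With $\psi_i(t)=\Phi_i(t)/t$, it follows from (6) that
$$\mathbb E\varphi^2\ge2\mathbb E[\varphi F]-\mathbb EF^2\ge\sum_im_i\,\mathbb E\big[(2b_i\psi_i-\psi_i^2/h_i)(S_i)\big].$$
Take the supremum over $\psi_i\in C_c^\infty(0,\infty)$. □

*Proof of Lemma 3.5.* Integrating (8) in $u$ gives
$$\mathbb E|te_1+G_3|^{-2}=\int_0^1e^{-t^2(1-x^2)/2}dx\le\min(1,2t^{-2}).$$
Jensen's inequality in (5) then yields
$$2\alpha(t^2+3\mathbb Es_i^2)^{\alpha-1}\le h_i(t)\le2\alpha\,\mathbb E\min(s_i^{-2},2t^{-2})^{1-\alpha}.\tag{11}$$

We first check finiteness. The density $p_i$ is bounded, so $\mathbb Es_i^{-1}=\sqrt{2\pi}\,p_i(0)<\infty$. Bounding the minimum in (11) by the geometric mean shows that $h_i(t)=O(|t|^{\alpha-1})$. Hence $\mathbb EA=\sum_im_i\mathbb Eh_i(Y_i)v_iv_i^T$ is finite. Since $s_i^{-2}\le v_i^TAv_i/|v_i|^4$, both $\mathbb Es_i^{-2}$ and $h_i(0)$ are finite.

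Now normalize, so that $\sum_im_ih_i(0)v_iv_i^T=I$. Each $h_i$ decreases in $|t|$, so $\mathbb EA\preceq I$. Therefore $\mathbb Es_i^{-2}\le1$ and $h_i(0)\le2\alpha$.

Let $K_0=\max_{|w|=1}\mathbb E\langle w,X\rangle^2$. From (11) and $\mathbb ES_i^2=3\mathbb Es_i^2\le3K_0$,
$$\mathbb E[1/h_i(S_i)]\le(6K_0)^{1-\alpha}/(2\alpha).$$
Take a maximizing $w$, and let $\varphi=\langle w,X\rangle=\sum_im_ih_i(0)\langle v_i,w\rangle Y_i$. By (6), Cauchy–Schwarz and Lemma 3.4,
$$K_0=\sum_im_ih_i(0)\langle v_i,w\rangle\,\mathbb Eb_i(S_i)\le K_0^{1/2}\Big(\sum_im_ih_i(0)^2\langle v_i,w\rangle^2\,\mathbb E[1/h_i(S_i)]\Big)^{1/2}.$$
Thus $K_0\le(6K_0)^{1-\alpha}$, that is, $K_0\le K$. The remaining bounds follow from (11) and $(6K)^{1-\alpha}=K$. □

*Proof of Proposition 3.6.* The nonzero eigenvalues of the sine block are those of the form $Q(\varphi)=|\mathbb E[\varphi f(X)]|^2$ on odd functions. Using (6) in both variables,
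$$Q(\varphi)=-\mathbb E[\varphi(X)\varphi(X')W(X-X')]=\sum_im_i\,\mathbb E[b_i(S_i)b_i(S_i')\kappa(S_i,S_i')],$$
where
$$\kappa(t,t')=\frac{(t+t')^{2\alpha}-|t-t'|^{2\alpha}}{2tt'}=2\alpha\,\mathbb E|te_1+t'\Theta|^{2\alpha-2}$$
and $\Theta$ is uniform on the unit sphere of $\mathbb R^3$. By (5), $\mathbb E\kappa(t,S_i)=h_i(t)$. This is where the fixed point property enters.

Drop the index $i$, and write $b,h$ and $\bar b,\bar h$ for the values at $S$ and $S'$. Then
$$\mathbb E[b^2h]-\mathbb E[b\bar b\kappa]=\tfrac12\mathbb E[(b-\bar b)^2\kappa]\ge0.\tag{12}$$
Lemma 3.4 now gives $Q(\varphi)\le\mathbb E\varphi^2$.

For $\varphi=\partial_wV$, integration by parts gives $b_i\equiv\langle v_i,w\rangle$. Both $Q(\varphi)$ and $\mathbb E\varphi^2$ then equal $\sum_im_i\langle v_i,w\rangle^2\mathbb Eh_i(S_i)$, which is positive for $w\ne0$. So the first $k$ eigenvalues are $1$.

Now impose the $k$ conditions $\mathbb E[\varphi X]=0$. By (6), $\mathbb Eb=0$ for every $i$. Jensen's inequality and (7) give
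$$\kappa(t,t')\ge2\alpha(t^2+t'^2)^{\alpha-1}\ge\frac{h(t)h(t')}{18\alpha}.$$
So (12) is at least $\big(\mathbb Eh\,\mathbb E[b^2h]-(\mathbb E[bh])^2\big)/(18\alpha)$. With $h_0=1/\mathbb E[1/h]$,
$$(\mathbb E[bh])^2=(\mathbb E[b(h-h_0)])^2\le\mathbb E[b^2h]\,(\mathbb Eh-h_0).$$
Hence (12) is at least $h_0\mathbb E[b^2h]/(18\alpha)\ge\mathbb E[b^2h]/(9K)$. Summing over $i$ and using Lemma 3.4, we get $Q(\varphi)\le(1-\frac1{9K})\mathbb E\varphi^2$. The min-max principle concludes the proof. □

*Proof of Proposition 3.7.* We write $\lesssim$ for an inequality up to a factor $e^{C/\alpha}$. For $a\in L^2(\nu)$, let
$$F_a=\sum_im_i\Phi_i(Y_i),\qquad\Phi_i(t)=\int a_i(\omega)(1-\cos\omega t)\,n(\omega)\,d\omega.$$
We must bound $\operatorname{Var}F_a/\|a\|^2$.

*Step 1: a bound at all frequencies.* Put $L=\mathcal Dq/q\ge0$. Integration by parts in $\omega$ gives
$$X\cdot\nabla V=\int(1-\cos\omega Y_i)(2\alpha+L)\,q\,d\nu.\tag{13}$$
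By Lemma 3.2(iv),
$$\operatorname{Cov}(1-\cos\omega Y_i,\,X\cdot\nabla V)=L_i(\omega)q_i(\omega).\tag{14}$$
The covariances of the cosines are nonnegative, and (14) gives their row sums for the measure $(2\alpha+L)q\,d\nu$. The Schur test yields
$$\operatorname{Var}F_a\le\int a^2\frac{L}{2\alpha+L}\,d\nu.\tag{15}$$

This gives a gap except where $L$ is large. In Steps 2 and 3 we show that, if $a$ vanishes for $\omega<1$, then
$$\operatorname{Var}F_a\lesssim\int a^2\varepsilon\,d\nu,\qquad\varepsilon_i(\omega):=\omega^{-1}+\omega^2\,\mathbb E\chi(\omega s_i),\tag{16}$$
where $\chi(x)=\min(x^{-1},x^{-3})$. We use $h_i(t)\gtrsim(1+t^2)^{-1}$, which follows from (7).

*Step 2: the variance of $\mathbb E[F_a|\tau]$.* Fix $\omega\ge1$. Put $E_i=1-e^{-\omega^2s_i^2/2}$ and $g_j(s)=\mathbb E[sG\,V_j'(sG)]$. By (13), applied to each summand,
$$g_j'(s)\ge2\alpha\tfrac d{ds}\mathbb EV_j(sG)=2\alpha s\,\mathbb E[G^2h_j(sG)]\gtrsim\frac s{1+s^2}.$$
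On the other hand, the derivative of $1-e^{-\omega^2s^2/2}$ is at most $2\omega^2s/(1+s^2)$. So $e^{C/\alpha}\omega^2g_j(s_j)-E_j$ is an increasing function of $s_j$. Lemma 3.2(iii) gives
$$\sum_jm_j\operatorname{Cov}(E_i,E_j)\lesssim\omega^2\operatorname{Cov}\big(E_i,\mathbb E[X\cdot\nabla V|\tau]\big)\le\omega^2L_iq_i\le C\varepsilon_i(\omega).$$
The middle inequality holds because the conditional covariance in (14) is nonnegative. The last holds because $x^2e^{-x^2/2}\le C\chi(x)$.

By the Schur test, $\operatorname{Var}\sum_im_ia_i(\omega)E_i\lesssim\sum_im_ia_i(\omega)^2\varepsilon_i(\omega)$. Since $\int_1^\infty n\le1/\alpha$, Cauchy–Schwarz in $\omega$ gives $\operatorname{Var}\mathbb E[F_a|\tau]\lesssim\int a^2\varepsilon\,d\nu$.

*Step 3: the conditional variance.* Put
$$\Sigma_{ij}=v_i^TA^{-1}v_j,\qquad\varrho_{ij}=\frac{\Sigma_{ij}}{s_is_j},\qquad R_i=\sum_jm_j\varrho_{ij}^2\frac{s_j^2}{1+s_j^2}.$$
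We claim that, for every nonincreasing $g\ge0$,
$$\mathbb E[g(s_i)R_i]\lesssim\mathbb Eg(s_i).\tag{17}$$

Differentiating the Laplace transform of $\mu_j$ shows that, for $H\ge0$,
$$\int\tau H(\tau)\,\mu_j(d\tau)=m_j\iint uH(\tau+u)\,\mu_j(d\tau)\,\Pi_j(du).$$
Adding $u$ to $\tau_j$ multiplies $(\det A)^{-1/2}$ by $(1+us_j^2)^{-1/2}$, divides $\Sigma_{ij}$ by $1+us_j^2$, and does not increase $s_i$. Since $s_i^2=\sum_j\tau_j\Sigma_{ij}^2$,
$$\mathbb Eg(s_i)=\sum_j\mathbb E\Big[\tau_j\Sigma_{ij}^2\frac{g(s_i)}{s_i^2}\Big]\ge\sum_jm_j\mathbb E\Big[g(s_i)\varrho_{ij}^2s_j^2\int\frac{u\,\Pi_j(du)}{(1+us_j^2)^{5/2}}\Big].$$
For $s_j=s$, the inner integral equals $\mathbb Eh_j(s|G_5|)\gtrsim(1+s^2)^{-1}$. This proves (17).

Let $\vartheta_i^2=\operatorname{Var}(\Phi_i(Y_i)|\tau)$. The $\Phi_i$ are even, so they have no Hermite component of degree one. Their conditional covariances are therefore at most $\varrho_{ij}^2\vartheta_i\vartheta_j$. The Schur test with weights $m_js_j^2/(1+s_j^2)$ gives
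$$\operatorname{Var}(F_a|\tau)\le\sum_im_i\vartheta_i^2(1+s_i^{-2})R_i.$$
By (9),
$$\int_0^\infty\operatorname{Cov}(\cos\omega sG,\cos\omega'sG)\,d\omega'=\sqrt{\pi/2}\;s^{-1}(1-e^{-\omega^2s^2/2}).$$
Apply the Schur test once more, with $n(\omega)\le2/\omega$ for $\omega\ge1$. This gives
$$\vartheta_i^2\le C\int a_i^2\,\frac{\min(1,\omega^2s_i^2)}{\omega s_i}\,n\,d\omega.$$
Separating the cases $s_i\ge1$ and $s_i<1$, we obtain
$$\vartheta_i^2(1+s_i^{-2})\le C\int a_i^2\big(\omega^{-1}+\omega^2\chi(\omega s_i)\big)n\,d\omega.$$
The right side is nonincreasing in $s_i$. So (17) gives $\mathbb E\operatorname{Var}(F_a|\tau)\lesssim\int a^2\varepsilon\,d\nu$, and (16) follows.

*Step 4: $\varepsilon$ is small where $L$ is large.* Let $\Lambda\ge4K$ and suppose that $L_i(\omega)>\Lambda$. Put $\xi=\omega s_i$, so that $\mathbb E\xi^{-2}\le\omega^{-2}$. Since
$$L_i(\omega)=\frac{\mathbb E[\xi^2e^{-\xi^2/2}]}{\mathbb Ee^{-\xi^2/2}}\le\mathbb E\xi^2\le K\omega^2,$$
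we have $\omega\ge\sqrt{\Lambda/K}>1$. Also $\mathbb E[(\xi^2-\Lambda)e^{-\xi^2/2}]>0$, whence
$$\tfrac\Lambda2e^{-\Lambda/4}\,\mathbb P(\xi^2\le\Lambda/2)\le\mathbb E[\xi^2e^{-\xi^2/2};\,\xi^2>\Lambda]\le\Lambda^2e^{-\Lambda/2}\omega^{-2}.$$
Consequently
$$\mathbb E\chi(\xi)\le\omega^{-1}\mathbb P(\xi^2\le\Lambda/2)^{1/2}+(2/\Lambda)^{1/2}\omega^{-2}\le C\Lambda^{-1/2}\omega^{-2}.$$
Thus $\varepsilon\lesssim\Lambda^{-1/2}$ on $\{L>\Lambda\}$. By (16), we can choose $\Lambda=e^{C/\alpha}$ so that $\operatorname{Var}F_a\le\frac14\|a\|^2$ for every $a$ supported on that set.

*Step 5: conclusion.* Let $\|a\|=1$, and let $a_{\rm lo}$ be the restriction of $a$ to $\{L\le\Lambda\}$. If $\|a_{\rm lo}\|\le\frac14$, then (15) and Step 4 give $\operatorname{Var}F_a\le(\frac14+\frac12)^2$. Otherwise (15) gives
$$\operatorname{Var}F_a\le1-\frac1{16}\cdot\frac{2\alpha}{2\alpha+\Lambda}.$$
Both bounds are at most $1-e^{-C/\alpha}$. □

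*Proof of Lemma 3.8.* The inner products $\langle f_\ell(x),f_\ell(x')\rangle$ converge pointwise. For bounded centers and fixed $p$, the function $|f_\ell(x)|^pe^{-|f_\ell(x)-y|^2/2}$ is at most a constant times $e^{-c_0^2|x|^{2\alpha}/8}$. By dominated convergence and induction on $j$, the quantities $|y_j|$ and $\langle y_j,f_\ell(x)\rangle$ converge, and so do the window densities $\rho$.

The nonzero eigenvalues of $T(y_j)$ are those of the kernel
$$\sqrt{\rho(x)\rho(x')}\,\big\langle f_\ell(x)-M(y_j),\,f_\ell(x')-M(y_j)\big\rangle.$$
These kernels converge in $L^2(\mathbb R^{2k})$, and their traces converge. The eigenvalues are nonnegative, so they converge in $\ell^1$. □

*Proof of Lemma 3.9.* Complete the square in the noise variable. In the noisy window, the clean point $Z$ has the law of the clean window of width $\bar r$. Given $Z$, the noisy point is $\mathcal N(y+\theta(Z-y),\theta\sigma^2I)$. □

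*Proof of Proposition 3.10.* By symmetry, the $Y_i$ have a common density $p_N$, and the $V_i$ equal a common $V_N$. Put
$$F=\sum_iV_N'(Y_i),\qquad I_N=\mathbb EV_N''(Y_1).$$
The function $F$ has sine coefficients $\omega q_i(\omega)$, whose squared norm is $NI_N$. This coefficient vector is invariant under permutations. The top eigenspace, which corresponds to the functions $\partial_wV$ with $\sum_iw_i=0$, contains no nonzero invariant vector. The two are therefore orthogonal, and $\lambda_{k+1}\ge\mathbb EF^2/(NI_N)$.

The $Y_i$ are independent variables with density $g_N\propto e^{-V_N}$, conditioned to have sum zero. Fourier inversion gives
$$\zeta_N:=-\mathbb E[V_N'(Y_1)V_N'(Y_2)]=\frac{\int\omega^2\hat g_N^N\,d\omega}{\int\hat g_N^N\,d\omega}.$$
Integration by parts along $e_1-e_2$ gives $I_N=\mathbb EV_N'(Y_1)^2+\zeta_N$. Hence $\mathbb EF^2=NI_N-N^2\zeta_N$, and
$$1-\lambda_{k+1}\le N\zeta_N/I_N.\tag{18}$$

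Fix $\alpha$ and let $N\to\infty$. The trace identity says that $\mathbb E|Y_1-Y_1'|^{2\alpha}=(N-1)/(N\alpha)$. Lemma 3.5 gives the scale invariant bound $\mathbb Es_1^2\,\mathbb Es_1^{-2}\le K$. Together, these bound both moments of $s_1$ uniformly in $N$. By (11), the $g_N$ are uniformly Lipschitz and have uniform stretched exponential tails. Pass to a subsequence with $g_N\to p$, and let $Y$ have density $p$.

Each $g_N$ is a Gaussian scale mixture, so $\hat g_N$ is positive and decreasing in $|\omega|$. Uniformly in $N$, it is $O(1/|\omega|)$ at infinity and $1-\frac12\operatorname{Var}(g_N)\omega^2+O(\omega^4)$ at zero. Laplace's method gives $N\zeta_N\to1/\mathbb EY^2$. It also shows that
$$\frac{p_N(t)}{g_N(t)}=\frac{g_N^{*(N-1)}(t)}{g_N^{*N}(0)}$$
is bounded and tends to $1$ locally uniformly. Therefore
$$p(t)\propto\exp(-\mathbb E|t-Y|^{2\alpha}),\qquad\mathbb E|Y-Y'|^{2\alpha}=1/\alpha.$$
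Moreover $I_N\ge(\mathbb E|V_N'(Y_1)|)^2$, so $\liminf I_N\ge4p(0)^2$. By (18), it remains to prove that $p(0)^2\,\mathbb EY^2\ge ce^{1/(10\alpha)}$.

Define $a$ by $a^{2\alpha}=\mathbb E|Y|^{2\alpha}$. This is at most $1/\alpha$, because $1-\hat p\le1-\hat p^2$. Since $p\le p(0)$,
$$a\ge\exp\mathbb E\log|Y|\ge\frac1{2e\,p(0)}.$$
It therefore suffices to show that $\mathbb EY^2\ge ca^2e^{1/(10\alpha)}$. Put $2R^2=e^{1/(3\alpha)}$. If $\mathbb EY^2>R^2a^2$, we are done. Otherwise, for $|t|\le Ra$,
$$\log\frac{p(0)}{p(t)}\le(2R^2a^2)^\alpha-a^{2\alpha}\le\frac{e^{1/3}-1}\alpha\le\frac{2}{5\alpha}.$$
Then $\mathbb EY^2\ge\frac23(Ra)^3p(0)e^{-2/(5\alpha)}\ge ca^2e^{1/(10\alpha)}$. □

*Proof of Theorem 2.1.* In Case A, parts (a) and (b) follow from Propositions 3.3, 3.6 and 3.7. Part (c) follows from Proposition 3.3 and Lemma 3.1, since the trace norm dominates the $\ell^1$ distance between eigenvalue sequences.

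Any $W$ as in (2) is a limit of finite sums, uniformly on the unit sphere. The rate in (c) does not depend on the sum. By Lemma 3.8, we may therefore interchange this limit with $j\to\infty$ in $\ell^1$. So (a)–(c) hold for the model $W$.

Finally, apply Lemma 3.8 to $x\mapsto(f(r^{1/\alpha}x)-z_0)/r$, with the parameter density extended by zero. This proves (a)–(c), and it does so for every $\theta\in[1/2,1]$. Part (d) follows from Proposition 3.10, by restricting that model to a bounded neighborhood of $0$. □

*Proof of Theorem 4.1.* By Lemma 3.9, the algorithm with exact means performs (3) at width $\bar r$, with $\theta\ge1/2$. Rescale so that $\bar r=1$ and $z_0=0$. At fixed $r$, truncation to $D$ coordinates changes the windowed moments by $o(1)$ as $D\to\infty$, by bounded convergence.

Hence, for small $r$ and then large $D$, the following hold:

- the data satisfy (4);
- the first $J$ exact centers have norm at most $\frac32\sqrt d$;
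- the eigenvalues of $\tilde T(y_J,r)$ are within $\gamma/10$ of a sequence whose first $k$ terms are $1$ and whose other terms are at most $1-\gamma/2$.

While the center has norm at most $2\sqrt d$, each empirical mean has mean square error at most $Cd_*/n_1$, by Lemmas 3.1 and 3.9. With probability $0.95$, all errors up to the first exit from that ball are at most $(CJd_*/n_1)^{1/2}$. By Lemma 3.1, the empirical centers are then within $(Cd)^J(d_*/n_1)^{1/2}$ of the exact ones. For the stated $n_1$ no exit occurs, and $\tilde T$ changes by at most $\gamma/20$.

For the last step we use the following inequality (Rudelson 1999), (Oliveira 2010). For i.i.d. vectors $\xi_1,\dots,\xi_n$ with $B=\mathbb E\xi_1\xi_1^T$,
$$\mathbb E\Big\|\frac1n\sum_l\xi_l\xi_l^T-B\Big\|\le C\big(\sqrt{\delta\|B\|}+\delta\big),\qquad\delta=\frac{\log(2n)}n\,\mathbb E\max_l|\xi_l|^2.$$
Apply it to the points of the last window, centered at their expectation and divided by $r$. Here $\|B\|\le2$. By Lemma 3.1 and the proof of Lemma 3.9, $\mathbb E\max_l|\xi_l|^2\le C(d_*+\log n_2)$. Centering at the sample mean instead adds an expected error of at most $Cd_*/n_2$.

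For the stated $n_2$, the error of this step is at most $\gamma/20$ with probability $0.95$. The total error is then at most $\gamma/5$, so exactly $k$ normalized eigenvalues exceed $1-\gamma/4$. □
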